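\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poll}{\operatorname{Poll}}
\newcommand{\Search}{\operatorname{Search}}

\begin{document}
\title{Sharp sample complexity exponents for stratified derivative-free stochastic optimization}
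\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratifying a $q$-dimensional random input allows an objective value to be estimated to accuracy $\eta$ from about $\eta^{-a}$ samples, where $a=2q/(q+2)$. Without regularity of the noise in the decision variable, the best known sample complexity of derivative-free nonconvex optimization with such estimates is $\epsilon^{-2-2a}$, up to an arbitrarily small loss in the exponent. We lower this exponent for every $q$ and every decision dimension $d$. When the set of minimizers is nonempty and bounded, a multiscale search with graded strata almost surely attains the exponent $\max\{2a,a+d/4\}$ for $d\le 4a+4$, and $2a+2d/(d+4a+4)$ for larger $d$. The same exponents hold for Gaussian and exponential inputs. We prove that no randomized method has a smaller exponent, even for Lipschitz integrands, when $d\le4a$ or $d\ge d_q$, where $d_1=11$ and $d_q\le20$ for all $q$.
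\end{abstract}

{\it Keywords:}Stochastic optimization, Stratified sampling, Derivative-free optimization, Sample complexity, Minimax lower bounds.

\section{Introduction}\label{sec:intro}
Many simulation problems ask for a stationary point of a nonconvex expectation whose derivatives are unavailable. Adaptive sampling trust-region methods such as ASTRO-DF \citep{astro} solve them by matching the error of each estimate to the squared trust-region radius. With ordinary Monte Carlo (MC) estimates, they reach gradient norm $\epsilon$ after $\tilde\mcO(\epsilon^{-6})$ samples. Common random numbers (CRN) reduce this to $\tilde\mcO(\epsilon^{-4})$ if the sample paths are regular in the decision variable \citep{ha,dzahini}.

\citet{amici} introduced SASTRO-DF, which stratifies the $q$-dimensional input. The main theorem of their April 2026 paper gives the exponent $(8q+4)/(q+2)$ when the sampling map has a bounded gradient, and at best $(8q+2)/(q+1)$ in four unbounded cases. Their December 2026 revision obtains $(6q+4)/(q+2)$ for Lipschitz integrands. Writing
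\[
 a=\frac{2q}{q+2},
\]
this last exponent is $2+2a$. It accounts for $\epsilon^{-2}$ iterations, each of which spends $\epsilon^{-2a}$ samples on estimates of accuracy $\epsilon^2$.

For exact oracles, it is known that $\epsilon^{-2}$ iterations can be avoided on a bounded domain of fixed dimension \citep{vavasis,bubeck,hollender}. \citet{ou} determined the randomized exponent on the cube for $d\ge3$; it equals $2d/(d+4)$ for $d\ge6$. Related lower bounds on $\RR^d$ are due to \citet{zhou}, and second-order oracles are treated by \citet{sun}. In these works all queries have the same price. In simulation, a rough value is much cheaper than an accurate one, and this changes both the best search and the hardest instance.

\subsection{Applications}
Our results are most relevant to calibration and hedging problems with few decision variables and few risk factors. For example, the three model-fitting tests of \citet{amici} have $d=2$, $q=1$ and a unique minimizer. For problems of this kind, the guarantee improves from $\epsilon^{-4}$, or $\epsilon^{-10/3}$ in the revision, to the optimal $\epsilon^{-4/3}$.

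Section~\ref{sec:prelim} fixes the notation for grids and comparisons. Section~\ref{sec:search} analyzes the estimator and the search, and Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:impl} and~\ref{sec:concl} discuss implementation and open questions.

\subsection{Problem Statement}
We consider
\[
 \min_{\bt\in\RR^d}\ \{f(\bt):=\EE[F(\bt,\XX)]\}.
\]
The input is generated as $\XX=\mu_{\bt}^{-1}(U)$, with $U$ uniform on $(0,1)^q$, so its law may depend on $\bt$. One \emph{oracle call} selects a pair $(\bt,u)$ and returns
\[
 G_{\bt}(u):=F(\bt,\mu_{\bt}^{-1}(u)).
\]
For a method with iterates $\bt_k$, let $W_\epsilon$ be the number of calls made until an iterate with $\|\nabla f(\bt_k)\|\le\epsilon$ has been produced. The dimensions $d$ and $q$ are fixed as $\epsilon\to0$.

\subsection{Our Contributions}
Define
\begin{equation}\label{eq:chi}
 \chi=\chi(d,q)=
 \begin{cases}
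  2a, & d\le 4a,\\[2pt]
  a+d/4, & 4a\le d\le 4a+4,\\[2pt]
  2a+\dfrac{2d}{d+4a+4}, & d\ge 4a+4,
 \end{cases}
\end{equation}
and $d_q=\lceil 2a+3+\sqrt{20a^2+32a+13}\,\rceil$. Then $\chi<2+2a$ for all $d$ and $q$. Also $d_1=11$, $d_2=14$, and $4a+4<d_q\le20$ for all $q$.

Theorem~\ref{thm:main} gives, for every $\delta>0$, a method with $W_\epsilon=\mcO(\epsilon^{-\chi-\delta})$ almost surely. It requires no regularity of the noise in $\bt$ and no knowledge of problem constants. Strata of unequal probability make the exponent the same for bounded, Gaussian and exponential inputs. The theorem assumes that the set of minimizers is nonempty and bounded. If one only assumes that a minimizer exists, as in the formulation of \citet{amici}, Corollary~\ref{cor:attained} still improves on $2+2a$ in every dimension.

Theorem~\ref{thm:lower} shows that $\chi$ is the minimax exponent when $d\le4a$ or $d\ge d_q$. The lower bound holds for Lipschitz integrands of a uniform input. It covers every adaptive choice of the pairs $(\bt,u)$, and hence adaptive stratification, quasi-Monte Carlo and CRN. We do not determine the minimax exponent for $4a<d<d_q$.

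Several ideas are borrowed. Sampling before a local search goes back to \citet{aldous}. The sequence of sampling a grid, descending, and exploring the low cells is the single-grid method of \citet{ou}. We apply it at many accuracies, using a cone penalty in the manner of \citet{ekeland} to make the descent recursive. The geometry of our hard instance, with nested rooms and hidden exits, follows \citet{zhou} and \citet{ou}; the latter also flatten rooms into walls and arrange the construction inside a cube. The new part of the lower bound is to balance this geometry against the price of accuracy at every scale, and to conceal it in Lipschitz integrands (Lemma~\ref{lem:transfer}). No theorem of these papers is used in our proofs.

\section{Preliminaries}\label{sec:prelim}
After rescaling, the search takes place on $\ZZ^d$. Two lattice points are \emph{adjacent} if their Euclidean distance is one. For an integer $h\ge1$, an \emph{$h$-cell} is the set of lattice points in a closed cube $h(z+[0,1]^d)$, $z\in\ZZ^d$. Its \emph{corners} are the vertices of that cube.

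\begin{definition}
Let $S\subset\ZZ^d$ and $g:S\to\RR$. A point $y\in S$ is an \emph{$e$-local minimizer in $S$} if $g(y')\ge g(y)-e$ for all $y'\in S$ adjacent to $y$. The function $g$ is \emph{$c$-regular} if, for every $h$, every $h$-cell $Q\subset S$ and every $y\in Q$, some corner $v$ of $Q$ satisfies $g(v)\le g(y)+ch^2$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $g$ have a $1$-Lipschitz gradient on a box with integer vertices, and let $S$ be the set of lattice points of the box. Then $g$ is $d$-regular, and every $e$-local minimizer $y$ in the interior of the box satisfies $\|\nabla g(y)\|\le\sqrt d\,(e+1)$. Moreover, adding $\|\cdot-x\|_\infty$ to any $c$-regular function gives a $(c+1)$-regular function.
\end{lemma}
\begin{proof}
Round the coordinates of $y\in Q$ at random to obtain a corner $v$ with $\EE v=y$. Then $\EE g(v)\le g(y)+\frac12\EE\|v-y\|^2\le g(y)+dh^2/8$. The second claim follows from $-e\le g(y\pm e_i)-g(y)\le\pm\partial_ig(y)+\frac12$. For the third, the added term varies by at most $h\le h^2$ on an $h$-cell.
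\end{proof}

\begin{definition}
For a finite set $P$, the operation $\Poll(x,P,\eta)$ estimates $g$ with accuracy $\eta$ at $x$ and on $P$. It returns a point of $P$ with the lowest estimate if that estimate is at least $3\eta$ below the estimate at $x$. Otherwise it returns $x$.
\end{definition}

If all the estimation errors are at most $\eta$, the returned point $y$ satisfies
\begin{equation}\label{eq:poll}
 g(y)\le\min_P g+5\eta,\qquad\text{and either } y=x \text{ or } g(y)\le g(x)-\eta .
\end{equation}

\section{The Multiscale Stratified Search}\label{sec:search}
We work under three assumptions. Write $\bar u=\min\{u,1-u\}$ for $u\in(0,1)$.

\begin{assumption}\label{ass:smooth}
The gradient of $f$ is Lipschitz continuous on every bounded set.
\end{assumption}

\begin{assumption}\label{ass:noise}
Each $G_{\bt}$ is locally Lipschitz on $(0,1)^q$, and
\[
 \sigma^2(\bt):=\Var G_{\bt}(U)+\sum_{j=1}^q\EE\big[(\bar U_j\,\partial_jG_{\bt}(U))^2\big]
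\]
is bounded on every bounded set.
\end{assumption}

\begin{assumption}\label{ass:min}
The set of global minimizers of $f$ is nonempty and bounded.
\end{assumption}

\begin{remark}\label{rem:cases}
Assumption~\ref{ass:noise} holds if $G_{\bt}$ is Lipschitz, locally uniformly in $\bt$. Suppose instead that the components of $\XX$ are independent, with distribution functions $\Psi_j$ satisfying $\Psi_j'\ge c\min\{\Psi_j,1-\Psi_j\}$ for some $c>0$. Exponential and Gaussian laws have this property. Then $\bar u_j|\partial_jG_{\bt}|\le|\partial_{x_j}F|/c$, so locally uniform bounds on $\Var F$ and $\EE\|\nabla_xF\|^2$ suffice. This covers polynomial integrands and square-integrable exponential integrands. These are the four unbounded cases of \citet{amici}, whose revision states them for exponential and Gaussian margins.
\end{remark}

\subsection{Variance of the Graded Stratified Estimator}
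For an integer $l\ge1$, cut $[0,1]$ at the points $\frac12(i/l)^3$, $i=0,\dots,l$, and at their reflections about $\frac12$. Products of the resulting intervals form $n=(2l)^q$ strata $Q$. With independent points $U_Q$ uniform on $Q$, define the unbiased estimator
\[
 \tilde f(\bt,n)=\sum_Q|Q|\,G_{\bt}(U_Q).
\]
One sample per stratum is the scheme of \citet{haber}, and nonuniform product strata are a standard device \citep[see, e.g.,][]{abramowicz}. The cubic grading gives the Lipschitz rate under Assumption~\ref{ass:noise} alone.

\begin{theorem}\label{thm:var}
Under Assumption~\ref{ass:noise}, $\Var\tilde f(\bt,n)\le C_q\,\sigma^2(\bt)\,n^{-1-2/q}$.
\end{theorem}
\begin{proof}
Write $G=G_{\bt}$, and let $G_Q$ be its average on $Q$. The variance equals $\sum_Q|Q|\int_Q(G-G_Q)^2$. Every interval has length at most $3/(2l)$.

If $Q$ touches the boundary of the unit cube, one of its sides has length $1/(2l^3)$, so $|Q|\le C_ql^{-q-2}$. Since $\int_Q(G-G_Q)^2\le\int_Q(G-f(\bt))^2$, these strata contribute at most $C_ql^{-q-2}\Var G(U)$.

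For $1\le i<l$, the interval starting at $\frac12(i/l)^3$ has length at most $6i^2/l^3$. This is at most $10\,\bar u^{2/3}/l$ at each of its points $u$. Hence an interior stratum with side lengths $s_1,\dots,s_q$ satisfies $|Q|s_j^2\le C_ql^{-q-2}\bar u_j^2$ on $Q$. The Poincar\'e inequality for a box, $\int_Q(G-G_Q)^2\le\sum_js_j^2\int_Q(\partial_jG)^2$, completes the proof.
\end{proof}

We obtain high confidence by the usual median device \citep[see, e.g.,][]{kunsch}.

\begin{corollary}\label{cor:estimate}
Given $\sigma\ge\sigma(\bt)$, $\eta>0$ and an integer $m\ge1$, one can estimate $f(\bt)$ within $\eta$, with probability at least $1-e^{-m}$, using $\mcO(m[1+(\sigma/\eta)^a])$ calls.
\end{corollary}
\begin{proof}
Choose $n=\mcO(1+(\sigma/\eta)^a)$ so that the variance is at most $\eta^2/4$. Take the median of $8m+1$ independent copies, and apply the Chebyshev and Hoeffding inequalities.
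\end{proof}

\subsection{Convergence}
Fix $\delta>0$ and an integer $I>(2d+2)/\delta$. Put
\[
 \beta=\min\{d/2,\,2a+2\},\qquad c=d+I,\qquad D=c+10 .
\]
Iteration $k$ uses the mesh size $1/N$, the refinement factor $\lambda$, and the rescaled objective $g$ given by
\begin{equation}\label{eq:rescale}
 N=2^k,\qquad \lambda=2^{\lceil kd/((d+2\beta)I)\rceil},\qquad g(x)=\frac{N^2}{k}\,f(x/N).
\end{equation}
Thus $N^{d/(d+2\beta)}\le\lambda^I\le2^IN^{d/(d+2\beta)}$. The first iteration has an index $k_0$, depending only on $d,q,I$, such that $\lambda\ge\max\{4D,2k\}^d$ and $\lambda^I\le N$ for all $k\ge k_0$.

An estimate of $g$ with accuracy $\eta\in[1,N^2]$ is computed from fresh samples by Corollary~\ref{cor:estimate}, with $\sigma=k$ and $m=k^2$. Its cost is
\begin{equation}\label{eq:price}
 \mcO\big(k^2(N^2/\eta)^a\big).
\end{equation}
Known penalty terms are added to the estimates exactly. A \emph{region of level $i$} is a union of at most $\lambda^{2d+1}h^{2\beta}$ cells of side $h=\lambda^i$. Algorithm~\ref{alg:search} searches such a region.

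\begin{algorithm}[ht]
\caption{$\Search_i(g,x,S)$, for a region $S$ of level $i$ and $x\in S$. Here $h=\lambda^i$.}
\label{alg:search}
\begin{enumerate}[start=0,leftmargin=*,itemsep=2pt]
\item If $i=0$, return $\Poll(x,S,1)$.
\item \emph{Sampling.} Draw $\lceil\lambda^{2d+2}h^\beta\rceil$ points independently and uniformly from the corners of $S$. Call this sample $P$, and set $x_1=\Poll(x,P,h^2)$.
\item \emph{Descent.}
 \begin{enumerate}
 \item If $\beta=2a+2$: starting at $x_1$, poll the adjacent points in $S$ with accuracy $1$, up to $Dh^2$ times. If a poll does not move, return the current point. Otherwise call the last point $x_2$.
 \item If $\beta<2a+2$: let $S'$ be the union of the cells of $S$ that meet $\{y:\|y-x_1\|_\infty\le Dh^2\}$. Set $x_2=\Search_{i-1}(g+\|\cdot-x_1\|_\infty,\,x_1,S')$. If $\|x_2-x_1\|_\infty<Dh^2$, return $x_2$.
 \end{enumerate}
\item \emph{Exploration.} Compute an estimate $z$ of $g(x_2)$ with accuracy $h^2$. Activate the cells of $S$ that contain $x_2$. Examine, once each, the cells of $S$ that meet an active cell: estimate $g$ at the corners with accuracy $h^2$, and activate the cell if some estimate is at most $z+(c+2)h^2$. If more than $2^dh^\beta$ cells become active, stop and return $x_2$.
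\item \emph{Refinement.} Return $\Search_{i-1}(g,x_2,S'')$, where $S''$ is the union of the active cells.
\end{enumerate}
\end{algorithm}

Iteration $k$ runs $\Search_I(g,0,[-MN,MN]^d\cap\ZZ^d)$ for $M=1,\dots,k$. It stops at the first output $y$ that lies in the interior of its box, and sets $\bt_k=y/N$. If there is no such output, it sets $\bt_k=0$.

Every call receives a region of the correct level, whatever the estimates are. At level $I$, the side $h$ divides $N$, and the box has $(2MN/h)^d\le\lambda h^{2\beta}$ cells. For the recursive calls, put $h'=h/\lambda$. In Step~2(b) we have $2\beta=d$, and $S'$ has at most $\lambda^d(2Dh+2)^d\le(4D)^d\lambda^{2d}(h')^d$ cells of side $h'$. The set $S''$ has at most $2^d\lambda^{d+\beta}(h')^\beta$ such cells.

Call a run \emph{good} if all its estimates have the requested accuracy and, in every execution of Step~1, at most $h^\beta$ corners of $S$ have value below $\min_Pg$.

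\begin{lemma}\label{lem:search}
Suppose that $g$ is $(c-i)$-regular and that a run of $\Search_i(g,x,S)$ is good. Then its output $y$ is an $(i+5)$-local minimizer in $S$, and $g(y)\le g(x)$. If $i\ge1$, at most $h^\beta$ corners of $S$ have value below $g(y)-5h^2$.
\end{lemma}
\begin{proof}
We use induction on $i$. The case $i=0$ is \eqref{eq:poll}. Let $i\ge1$. By Lemma~\ref{lem:basic}, the induction hypothesis applies to both recursive calls. No step increases $g$, and $g(x_1)\le\min_Pg+5h^2$. This proves every claim except local minimality.

A point returned in Step~2(a) is a $5$-local minimizer by \eqref{eq:poll}. In Step~2(b), the induction hypothesis gives $g(x_2)+\|x_2-x_1\|_\infty\le g(x_1)$. If $x_2$ is returned there, all points of $S$ adjacent to it belong to $S'$. Removing the penalty then raises the tolerance from $i+4$ to at most $i+5$.

If Step~3 is reached, then in both cases $g(x_2)\le g(x_1)-Dh^2$. Every active cell has a corner $v$ with
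\[
 g(v)\le g(x_2)+(c+4)h^2\le g(x_1)-6h^2<\min_Pg .
\]
There are at most $h^\beta$ such corners, and each belongs to at most $2^d$ cells. So the exploration is completed.

Let $y$ be the output of Step~4. Every cell of $S$ containing $y$ meets an active cell. Since $g(y)\le g(x_2)$, regularity shows that each such cell is activated. As $h\ge2$, any two adjacent points of $S$ lie in a common cell of $S$. Hence $S''$ contains all points of $S$ adjacent to $y$, and local minimality in $S''$ implies local minimality in $S$.
\end{proof}

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{ass:smooth}--\ref{ass:min}, almost surely,
\begin{equation}\label{eq:conv}
 \|\nabla f(\bt_k)\|\le\sqrt d\,(I+6)\,k\,2^{-k}
\end{equation}
for all sufficiently large $k$.
\end{theorem}
\begin{proof}
Choose an integer $M^*$ such that all minimizers lie in the interior of $[-M^*,M^*]^d$. By compactness, there is $\kappa_0>0$ such that $f\ge\min f+2\kappa_0$ on the boundary of this box. There is also a ball in the box on which $f\le\min f+\kappa_0$. Take $k$ larger than $M^*$ and than the constants of Assumptions~\ref{ass:smooth} and~\ref{ass:noise} on the box.

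Consider the runs with $M\le M^*$. Given the past, each estimate fails with probability at most $e^{-k^2}$, and there are $2^{\mcO(k)}$ estimates. A region has at most $2^d\lambda^{2d+1}h^{2\beta}$ corners. So the sample in Step~1 misses its $\lceil h^\beta\rceil$ lowest corners with probability at most $\exp(-\lambda/2^d)$; if it has fewer corners, there is nothing to check. Each run makes fewer than $2^{I+1}$ calls to $\Search$. The failure probabilities are therefore summable in $k$. By the Borel--Cantelli lemma, almost surely all these runs are good for large $k$.

Suppose that the run with $M=M^*$ takes place, and put $h=\lambda^I$. The rescaled ball contains at least a constant times $(N/h)^d$ corners. This is of order $h^{2\beta}$, so it exceeds $h^\beta$ for large $k$. Also $5kh^2/N^2<\kappa_0$ for large $k$. The last claim of Lemma~\ref{lem:search} then excludes an output on the boundary.

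Thus the iteration stops at some $M\le M^*$ with an interior $(I+5)$-local minimizer $y$. Since $\nabla f(y/N)=(k/N)\nabla g(y)$, Lemma~\ref{lem:basic} gives \eqref{eq:conv}.
\end{proof}

\subsection{Complexity}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:min} hold, and let $\chi$ be given by \eqref{eq:chi}. There is a constant $C$, depending only on $d,q,\delta$, such that almost surely
\[
 W_\epsilon\le C\,\epsilon^{-\chi-\delta}
\]
for all sufficiently small $\epsilon>0$.
\end{theorem}
\begin{proof}
Apart from its recursive calls, a call at level $i$ makes $\mcO(\lambda^{2d+2}h^\beta)$ estimates of accuracy $h^2$. If $\beta=2a+2$, it also makes $\mcO(h^2)=\mcO(h^{\beta-2a})$ estimates of accuracy $1$. By \eqref{eq:price}, it costs
\[
 \mcO\big(k^2\lambda^{2d+2}N^{2a}h^{\beta-2a}\big)
\]
oracle calls, whether or not the run is good. We have $\lambda\le2N^{1/I}$ and $1\le h\le2^IN^{d/(d+2\beta)}$. Substituting the two possible values of $\beta$ shows that
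\[
 2a+\frac{d\,(\beta-2a)_+}{d+2\beta}=\chi .
\]
Hence iterations $k_0,\dots,k$ together cost $\mcO(k^32^{k(\chi+(2d+2)/I)})$. By Theorem~\ref{thm:conv}, for small $\epsilon$ it suffices to reach an index with $2^k=\mcO(\epsilon^{-1}\log\epsilon^{-1})$. The logarithms are absorbed because $(2d+2)/I<\delta$.
\end{proof}

When the minimizers are not known to form a bounded set, the same estimates can be combined with the grid warm start of \citet{vavasis}.

\begin{corollary}\label{cor:attained}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with constants uniform on $\RR^d$, and that $f$ attains its minimum. Then there is a method for which, almost surely and for every $\delta>0$,
\[
 W_\epsilon=\mcO\big(\epsilon^{-2a-2d/(d+2a+2)-\delta}\big).
\]
\end{corollary}
\begin{proof}
Use $N$ and $g$ from \eqref{eq:rescale}, and put $h=\lceil N^{d/(d+2a+2)}\rceil$. Iteration $k$ first computes $\Poll(0,\,h\ZZ^d\cap[-kN,kN]^d,\,h^2)$. It then polls adjacent points with accuracy $1$ until no move occurs, at most $(d+5)h^2+1$ times.

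As before, almost surely all estimates are accurate for large $k$. The first poll then ends within $(d+5)h^2$ of the minimum of $g$ on $\RR^d$. Each later move gains at least $1$, so the iteration ends at a $5$-local minimizer in $\ZZ^d$. Lemma~\ref{lem:basic} gives $\|\nabla f(\bt_k)\|=\mcO(k2^{-k})$. The iteration costs $\mcO(k^{d+2}N^{2a}[N^dh^{-d-2a}+h^2])$, which is $\mcO(k^{d+2}N^{2a+2d/(d+2a+2)})$.
\end{proof}

\subsection{Comparison with SASTRO-DF}
Table~\ref{tab:comparison} lists the exponents. The revision of \citet{amici} also proves the exponent $2+a$ under CRN and an additional mixed Lipschitz condition. We use neither. Even so, $\chi<2+a$ for $q=1$ and $d\le13$, and for $q=2$ and $d\le7$.

\begin{table}[ht]
\centering
\caption{Exponents of $1/\epsilon$, rounded and without $\delta$. The last four columns hold for bounded and unbounded inputs under Assumptions~\ref{ass:smooth}--\ref{ass:min}. A star marks an exponent that is optimal by Theorem~\ref{thm:lower}.}
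\label{tab:comparison}
\medskip
\begin{tabular}{cccccccc}
\toprule
 & \multicolumn{2}{c}{SASTRO-DF, April} & Revision & \multicolumn{4}{c}{Theorem~\ref{thm:main}}\\
$q$ & bounded & unbounded & Lipschitz & $d=2$ & $d=4$ & $d=8$ & $d=20$\\
\midrule
1 & 4 & 5   & 3.33 & $1.33^*$ & 1.67     & 2.42 & $2.83^*$\\
2 & 5 & 6   & 4    & $2^*$    & $2^*$    & 3    & $3.43^*$\\
4 & 6 & 6.8 & 4.67 & $2.67^*$ & $2.67^*$ & 3.33 & $4.03^*$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality of the Exponent}\label{sec:lower}
Let $\mathcal C_{d,q}$ be the class of problems in which $\XX$ is uniform on $(0,1)^q$, $F$ is continuously differentiable with $\|\nabla_uF\|\le1$, $\nabla f$ is $1$-Lipschitz, and $f(\bt)\ge f(0)+1$ for $\|\bt\|\ge4$. Let $\mathfrak W(\epsilon)$ be the least $W$ such that some randomized method with at most $W$ oracle calls returns a point with $\|\nabla f\|\le\epsilon$, with probability at least $2/3$, on every problem in $\mathcal C_{d,q}$.

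\begin{theorem}\label{thm:lower}
If $d\le4a$ or $d\ge d_q$, then $\mathfrak W(\epsilon)=\epsilon^{-\chi+o(1)}$ as $\epsilon\to0$. In all other dimensions, $\epsilon^{-2a+o(1)}\le\mathfrak W(\epsilon)\le\epsilon^{-\chi-o(1)}$.
\end{theorem}

We first reduce the lower bound to the construction of a random function whose features must be discovered in order. We then construct such a function. Throughout, constants may depend on $d,q,\delta$, but not on the large parameter $N$.

\subsection{From Chains to Sample Complexity}
\begin{definition}\label{def:chain}
Fix $\delta\in(0,a/3)$. Let $L\le N^2$, and let $\mcK_i$, $0\le i\le L$, be generated by the first $i$ of $L$ independent random vectors. A \emph{chain of length $L$} is a random function on $\RR^d$ of the form
\[
 \Phi=\Phi_0+\sum_j\sum_{i=0}^L\psi_{j,i}.
\]
Here $\Phi_0$ is deterministic, $j$ ranges over a fixed finite set of levels, and $\psi_{j,i}$ is $\mcK_i$-measurable. Let $\iota_j(x)$ be the largest $i$ with $\psi_{j,i}(x)\ne0$, or $0$ if there is none. We require the following for all $x,i,j$ and all values of the conditioning variables.
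\begin{enumerate}[label=(C\arabic*)]
\item The gradient of $\Phi$ is $\mcO(1)$-Lipschitz. If $\|x\|\ge N$, then $\psi_{j,i}(x)=0$, $\Phi(x)\ge\Phi(0)$ and $\langle x,\nabla\Phi(x)\rangle\ge0$.
\item There are numbers $1\le A_j\le N^{2-4\delta/a}$ with
\[
 \sum_i|\psi_{j,i}(x)|\le A_j,\qquad \EE[(\iota_j(x)-i)_+\mid\mcK_i]\le N^\delta A_j^{-a}.
\]
\item For a constant $\kappa>0$, $\PP(\|\nabla\Phi(x)\|\le\kappa\mid\mcK_{L-1})\le1/10$.
\end{enumerate}
\end{definition}

A feature of height $A_j$ can be detected with about $(N^2/A_j)^a$ samples. Condition (C2) makes features that are cheap to detect correspondingly hard to locate.

\begin{lemma}\label{lem:transfer}
If a chain of length $L=L(N)$ exists for all large $N$, then there is a constant $\kappa'>0$ such that $\mathfrak W(\kappa'/N)\ge LN^{2a-5\delta}$ for all large $N$.
\end{lemma}
\begin{proof}
\textbf{The problem instance.} Let $\mathsf S_p$ be the tensor-product cubic B-splines centered at the points $p\in\nu\ZZ^d$. They are nonnegative and $C^2$, they reproduce affine functions, and at most $4^d$ of them are nonzero at any point. Put $\tilde\Phi=\sum_p\Phi(p)\mathsf S_p$. Subtracting a first-order Taylor polynomial of $\Phi$ shows that
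\[
 |\tilde\Phi-\Phi|=\mcO(\nu^2),\qquad \|\nabla\tilde\Phi-\nabla\Phi\|=\mcO(\nu),\qquad \|\nabla^2\tilde\Phi\|=\mcO(1).
\]
Fix constants $\nu>0$ and $\kappa_H\ge1$ for which the last two quantities are at most $\kappa/2$ and $\kappa_H/2$.

We write each $\Phi(p)$ as the integral of a sum of random bumps, as in the integration lower bound of \citet{bakhvalov}. Let $n_j$ be the largest $q$-th power of an integer not exceeding $N^{-\delta}(N^2/A_j)^a$. Then $n_j\ge2^{-q}N^{3\delta}$. Divide $(0,1)^q$ into $n_j$ equal cubes. On the $m$-th cube, place a smooth bump $b_{j,m}$ with integral $1/n_j$ and gradient $\mcO(n_j^{1/q})$.

Given the chain, draw independent vectors $(Z_{p,j,m})_{m\le n_j}$, one for each level $j$ and each $p$ with $\|p\|<N$. Each is a standard Gaussian vector conditioned to have average
\begin{equation}\label{eq:average}
 \frac1{A_j\sqrt{n_j}}\sum_{i=0}^L\psi_{j,i}(p).
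\end{equation}
Set $Z_{p,j,m}=0$ for $\|p\|\ge N$, and define
\begin{align*}
 H_p(u)&=\Phi_0(p)+\sum_jA_j\sqrt{n_j}\sum_{m}Z_{p,j,m}\,b_{j,m}(u),\\
 F(\bt,u)&=\frac14(\|\bt\|-1)_+^2+\frac1{\kappa_HN^2}\sum_p\mathsf S_p(N\bt)\,H_p(u).
\end{align*}
Then $\int H_p=\Phi(p)$, so $f(\bt)=\frac14(\|\bt\|-1)_+^2+\tilde\Phi(N\bt)/(\kappa_HN^2)$.

There are polynomially many Gaussian entries, so $\max|Z|\le\log N$ with probability $1-o(1)$. Since $1/2+1/q=1/a$, on this event $\|\nabla H_p\|=\mcO(N^{2-\delta/a}\log N)$. Together with (C1), this shows that the problem belongs to $\mathcal C_{d,q}$ with probability $1-o(1)$.

By (C1), the gradient of the first term of $f$ has a nonnegative inner product with $\nabla\Phi(N\bt)$. Therefore, with $\kappa'=\kappa/(2\kappa_H)$,
\begin{equation}\label{eq:success}
 \|\nabla f(\bt)\|\le\kappa'/N\quad\Longrightarrow\quad\|\nabla\Phi(N\bt)\|\le\kappa .
\end{equation}

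Take a method with at most $LN^{2a-5\delta}$ calls, and fix its random seed. Each call can be answered by reading $\mcO(1)$ entries of $Z$. We may thus regard it as a deterministic method that reads at most $W=\mcO(LN^{2a-5\delta})$ distinct entries. The \emph{index} of a read of $Z_{p,j,m}$ is $\iota_j(p)$.

For the analysis only, \emph{flag} each read of level $j$ with probability $N^{2\delta}/n_j$, using a fresh uniform variable for each read. Let $s_i$ be the time of the first flagged read with index greater than $i$, with $s_i=\infty$ if there is none.

\medskip\noindent\textbf{A change of measure.} Let $\PP^i$ be the law obtained by keeping only the terms $0,\dots,i$ of the sum in \eqref{eq:average}. Under $\PP^i$, the array $Z$ is independent of the chain given $\mcK_i$. We claim that
\begin{equation}\label{eq:change}
 \PP(\mathcal E)\le2\,\PP^i(\mathcal E)+\exp(-c'N^\delta)
\end{equation}
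for a constant $c'>0$ and every event $\mathcal E$ determined by the chain, the uniform variables and the answers received before time $s_i$.

Give a read of level $j$ the weight $1/n_j$ if its index exceeds $i$, and weight zero otherwise. Let $s^*$ be the first time at which the total weight, including the current read, exceeds $N^{-\delta}$. The flags do not influence the run, so $\PP(s^*<s_i)\le\exp(-N^\delta)$.

Now condition on the chain. A read of weight zero has the same conditional law under $\PP$ and $\PP^i$. Consider a read of positive weight before $s^*$, and let $m$ be the number of entries already read from the same vector. Then $m\le N^{-\delta}n_j$. Under both laws, the new entry is conditionally Gaussian with variance $1-1/(n_j-m)\ge1/2$. Its two conditional means differ by at most $\sqrt{n_j}/(n_j-m)\le2/\sqrt{n_j}$.

Hence the log-likelihood ratio of the answers before $s^*$ is $\mathcal M+\frac12\langle\mathcal M\rangle$. Here $\mathcal M$ is the final value of a $\PP$-martingale with conditionally Gaussian increments and total conditional variance $\langle\mathcal M\rangle\le8N^{-\delta}$. By the exponential martingale inequality, the likelihood ratio exceeds $2$ with probability at most $\exp(-c''N^\delta)$. Applying this to $\mathcal E\cap\{s_i\le s^*\}$ proves \eqref{eq:change}.

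\medskip\noindent\textbf{Counting progress.} We adapt the progress measures of \citet{zhou} and \citet{sun}. A counter starts at $0$. After a flagged read, it jumps to the index of that read if this is larger. In addition, it increases by one whenever it has stayed at a value below $L$ for $\bar s=\lceil20W/L\rceil$ reads. These forced increases total at most $L/20$.

Let $Y_i\le L$ be the size of the jump from the value $i$, or zero if there is no such jump. This jump can only occur at time $s_i$. So \eqref{eq:change} applies to the events $\{Y_i\ge m\}$, and $\EE Y_i\le2\,\EE^iY_i+o(1)$.

To bound $\EE^iY_i$, run a second counter by the same rules, computing indices from $\psi_{j,0},\dots,\psi_{j,i}$ only. The two counters agree before $s_i$. The second is determined by $\mcK_i$, $Z$ and the flags, and it equals $i$ just before at most $\bar s$ reads. Condition on $\mcK_i$, $Z$ and the earlier flags. Under $\PP^i$, condition (C2) shows that each of these reads contributes at most
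\[
 \max_j\ \frac{N^{2\delta}}{n_j}\,N^\delta A_j^{-a}\le2^qN^{4\delta-2a}
\]
to the expected jump. Since $\bar s=\mcO(N^{2a-5\delta})$, we obtain $\EE^iY_i=\mcO(N^{-\delta})$, uniformly in $i$.

By Markov's inequality, the counter reaches $L$ with probability at most $1/20+o(1)$. If it does not, then $s_{L-1}=\infty$. By \eqref{eq:success}, \eqref{eq:change} and (C3), the method succeeds with $s_{L-1}=\infty$ with probability at most $2/10+o(1)$. Its total success probability is thus at most $1/4+o(1)$, uniformly in the seed. It cannot succeed with probability $2/3$ on all of $\mathcal C_{d,q}$.
\end{proof}

\subsection{Construction of a Long Chain}
Assume $d\ge d_q$. This is equivalent to $(d+4a+2)^2\le2(d-1)(d+2a)$. Let $K$ be large, and fix an integer $J\ge1$, on which constants may depend. Define $\alpha$ and the scales $T_j,r_j,w_j$ by
\[
 \alpha=\frac{d+4a+2}{2(d-1)},\qquad T_j=K^{\alpha^j},\qquad r_j=T_{j-1}^{1/2},\qquad r_jw_j^{d-2}=T_{j-1}^{d/2+a}.
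\]
The condition on $d$ reads $\alpha^2(d-1)\le d/2+a$, and it implies $1/2<\alpha<1$. Write $A\ll B$ if $B/A$ grows at least like a positive power of $K$. Comparing exponents gives
\begin{equation}\label{eq:scales}
 r_{j+1}\ll r_j\ll w_j\ll T_j,\qquad
 T_{j+1}^{d-1}\le r_jw_j^{d-2}=T_{j-1}^{-1-a}\,T_j^{d-1}.
\end{equation}

We work in coordinates $(t,y)\in\RR\times\RR^{d-1}$ and call $t$ time. The objective will increase with time, except in a narrow valley along a random path $y=\gamma(t)$. At each of $J$ scales, the valley repeatedly opens into a room and then leaves it through a hidden exit.

\paragraph{Blocks.}
A block of level $j\in\{1,\dots,J\}$ is a time interval made of seven phases of length $T_j$. If $j<J$, its third phase begins with $\lfloor T_j/(7T_{j+1})\rfloor$ consecutive blocks of level $j+1$, called its children. The root has level $0$. Its children are placed in the same way in $[K,2K]$. For the root, we regard the times $t<K$ as phases 1--2 and the times $t\ge K$ as phase~3. Blocks of level $J$ are called leaves.

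Each block has a center $c\in\RR^{d-1}$, and the root has center $0$. A block of level $j\ge1$ receives a variable $\xi^+$ uniform on $[-1,1]^{d-1}$ and a delay $\tau$ uniform on $[0,T_j]$. Its target is $c^+=c_{\rm par}+T_j\xi^+$, where $c_{\rm par}$ is the center of its parent. A first child has center $c_{\rm par}$. Every other child is centered at the target of the preceding child.

Each leaf receives a further variable $\xi$ uniform on $[-1,1]^{d-1}$. All these draws are independent. For a block that is not a leaf, $\xi$ denotes the variable $\xi^+$ of its last child.

\paragraph{The path and the rooms.}
Fix a smooth nondecreasing function $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Within a phase, it is evaluated at the elapsed fraction of that phase. Let $\zeta_j$ be smooth and convex, with $\zeta_j=0$ on $(-\infty,0]$, $\zeta_j'=1$ on $[r_j,\infty)$ and $\zeta_j''=\mcO(1/r_j)$. Put $\rho^*=(r_j,w_j,\dots,w_j)$. The valley profile and the room profile of level $j$ are
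\[
 V_j=\Big(1-\frac{\|y-\gamma(t)\|^2}{r_j^2}\Big)_+^2,\qquad
 R=\Big(1-\frac1{r_j^2}\sum_{m=1}^{d-1}\big(|y_m-c_m|-4\rho_m(t)\big)_+^2\Big)_+^2 .
\]
In a block of level $j$, the path $\gamma$, the widths $\rho$ and a function $\Omega_j$ are as follows. Products and powers of vectors are taken coordinatewise.
\begin{center}
\begin{tabular}{clll}
\toprule
Phase & $\gamma$ & $\rho$ & $\Omega_j$\\
\midrule
1 & $c$ & & $V_j$\\
2 & $c$ & $\vartheta T_{j+1}\mathbf 1$ & $R$\\
3 & from $c$ to $c+T_{j+1}\xi$ & $T_{j+1}\mathbf 1$ & $R$\\
4 & $c+\rho\,\xi$ & $T_{j+1}^{1-\vartheta}(\rho^*)^\vartheta$ & $R$\\
5 & $c+\rho^*\xi+\zeta_j(2\vartheta T_j-\tau)\,e_1$ & $\rho^*$ & $R+(1-R)V_j$\\
6 & $\hat\gamma$, the last position of phase 5 & $\rho^*$ & $(1-\vartheta)R+V_j$\\
7 & $(1-\vartheta)\hat\gamma+\vartheta c^+$ & & $V_j$\\
\bottomrule
\end{tabular}
\end{center}
In phase~3, the path follows the children and then rests at the last target; in a leaf it equals $c+\vartheta T_{J+1}\xi$. For $t\le K$ we set $\gamma=0$. Outside the blocks of level $j$ we set $\Omega_j=V_j$, and $\Omega_{J+1}=V_{J+1}$ at all times.

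Define the lag $\ell_j(t)$ to be zero outside the blocks of level $j$. In a block starting at time $t_0$, it is $2(t-t_0)$ multiplied by $\vartheta$ in phase~1, by $1$ in phases 2--6, and by $1-\vartheta$ in phase~7. Thus $0\le\ell_j\le14T_j$, its first two derivatives are bounded, and $\ell_j'=2$ in phases 2--6. Set $\ell_{J+1}=0$.

\begin{lemma}\label{lem:geometry}
For large $K$, the following hold for every realization.
\begin{enumerate}[label=(\roman*)]
\item In phase 5, $(1-R)V_j=0$ while $\zeta_j\le r_j$. In phase 6, $R$ and $V_j$ have disjoint supports.
\item $\{\Omega_{j+1}>0\}\subset\{\Omega_j>0\}$. In phases 3--4, $R=1$ near the support of $\Omega_{j+1}$. The support of $\Omega_1$ lies in $\{\|y\|_\infty<4T_1\}$.
\item The support of $\Omega_j(t,\cdot)$ has volume $\mcO(r_jw_j^{d-2})$.
\item $\|\gamma'\|=\mcO(1)$. Moreover, $\|\nabla\Omega_j\|=\mcO(1/r_j)$, and $\nabla\Omega_j$ is $\mcO(1/r_j^2)$-Lipschitz.
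\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\zeta_j\le r_j$, then $|y_m-c_m|\le3\rho^*_m$ on the support of $V_j$. At the end of phase~5, $\zeta_j\ge T_j-r_j\gg r_j$.

(ii) By induction from the leaves, during phases 1--6 of a block of level $j$, the path and the support of $\Omega_j$ stay within $(2+o(1))T_j$ of $c$ in the maximum norm. During the whole block, they therefore stay within $(3+o(1))T_j$ of $c_{\rm par}$. This is inside the plateau of the parent's room, which has half-width $4T_j$. Outside the children, $\Omega_{j+1}=V_{j+1}$, and the claims follow from the table and $r_{j+1}\ll\min\{r_j,T_{j+1}\}$.

(iii) The support of $R$ has volume $\mcO(\prod_m\max\{\rho_m,r_j\})$. This product is nondecreasing in phase~2 and log-convex in $\vartheta$ in phase~4. At both ends of phase~4 it is at most $r_jw_j^{d-2}$, by \eqref{eq:scales}. The support of $V_j$ has volume $\mcO(r_j^{d-1})$.

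(iv) In a block of level $l$, outside its children, $\gamma$ and $\rho$ have bounded first derivatives and second derivatives $\mcO(1/r_l)$. The factors $\log K$ arising in phase~4 are absorbed because $\rho_m\ll T_l$. The profile $V_j$ enters $\Omega_j$ only when the path is governed by a block of level $l\le j$, and then $r_l\ge r_j$. The chain rule gives the bounds within each phase. By (i) and the flat ends of $\vartheta$, the formulas for consecutive phases agree near their common endpoint.
\end{proof}

\paragraph{Folding.}
Put $w=8\sqrt d\,T_1$ and $\Lambda=(K/T_1)^{(d-1)/d}$. Then
\begin{equation}\label{eq:Lambda}
 K/\Lambda=K^{(d+4a+4)/(2d)},\qquad 1\ll\Lambda\ll r_1\ll w,\qquad \Lambda w\ll K .
\end{equation}
The next lemma coils a tube of length $\mcO(K)$ and radius $w$ into a ball of comparable volume.

\begin{lemma}\label{lem:curve}
There is a smooth unit-speed curve $\Gamma:[-w,3K]\to\RR^d$ such that:
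\begin{enumerate}[label=(\roman*)]
\item $\Gamma(t)=te_d$ for $t\le w$, $\Gamma_d'\ge1/\Lambda$ everywhere, and $\Gamma_d'=1/\Lambda$ for $t\ge K$;
\item $\|\Gamma\|=\mcO(K/\Lambda)$, $\|\Gamma''\|\le1/(2w)$ and $\|\Gamma'''\|=\mcO(w^{-2})$;
\item the normal discs of radius $w$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar w$ be a large constant multiple of $w$. Take a Hamiltonian cycle in a cubic grid of $\RR^{d-1}$ with spacing $\bar w$ and $2\lceil2\Lambda^{1/(d-1)}\rceil$ points per side. Round its corners with a fixed smooth profile scaled by $\bar w$. This gives a closed unit-speed curve $\Gamma^0$ of length $P\ge2\Lambda\bar w$ and diameter $\mcO(K/\Lambda)$. Translate it so that $\Gamma^0(0)=0$. It satisfies
\[
 \|\Gamma^0(s)-\Gamma^0(s')\|\ge c_1\min\{\bar w,\operatorname{dist}(s-s',P\ZZ)\},
\]
with $c_1>0$ independent of $\bar w$.

Let the angle $\varphi(t)$ be $0$ for $t\le\bar w$, rise to $\arccos(1/\Lambda)$ on $[\bar w,2\bar w]$ following $\vartheta$, and then remain constant. Put $\Gamma(t)=(\Gamma^0(s(t)),z(t))$, where $s=\int_0^t\sin\varphi$ and $z=\int_0^t\cos\varphi$. Its second and third derivatives are $\mcO(1/\bar w)$ and $\mcO(1/\bar w^2)$, which gives (i) and (ii).

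If $s$ increases by at least $P/2$, then $z$ increases by at least $\bar w$. Since also $s'+z'\ge1$, we get $\|\Gamma(t)-\Gamma(t')\|\ge c_2\min\{\bar w,|t-t'|\}$, with $c_2>0$ independent of $\bar w$. If a point $x$ lies in the normal discs at $t$ and $t'$, it follows that $|t-t'|\le2w/c_2$. For large $\bar w/w$, the function $\|x-\Gamma(\cdot)\|^2$ is strictly convex between $t$ and $t'$. Both are critical points, so $t=t'$.
\end{proof}

Parametrize the tube by $x=\Gamma(t)+E(t)y$, $\|y\|\le w$. Here $E$ is the orthonormal normal frame that solves $E'=-\Gamma'(\Gamma'')^{\top}E$ and starts from the standard frame. Then
\begin{equation}\label{eq:frame}
 \partial_tx=(1-\langle\Gamma'',Ey\rangle)\,\Gamma',
\end{equation}
and the scalar factor lies in $[1/2,3/2]$. The coordinate map and its inverse have bounded first derivatives and second derivatives $\mcO(1/w)$.

\paragraph{The objective.}
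Write $x=(x',x_d)$, and define the background
\[
 B(x)=\int_0^{x_d}\min\{\Lambda,\max\{-1,s-1\}\}\,ds,\qquad b(t)=B(\Gamma(t)).
\]
Let $\omega_{\rm in}(t)$ rise from $0$ to $1$ on $[0,w/2]$, and let $\omega_{\rm out}(t)$ fall from $1$ to $0$ on $[2K,3K]$. Both follow $\vartheta$ on these intervals and are constant on either side. Let $\phi(y)$ fall in the same way from $1$ to $0$ as $\|y\|$ goes from $w/2$ to $w$. With $\ell_0(t)=b(t)+t$, define the depths
\[
 D_j(t)=\omega_{\rm in}(t)\,r_j^2+\ell_{j-1}(t)-\ell_j(t),\qquad j=1,\dots,J+1 .
\]
They are deterministic, nonnegative, and zero for $t\le0$. For $t\ge w/2$ they satisfy $D_j\ge r_j^2/2$. For $t\ge K$ we have $b'=1$ and $\ell_0'=2$.

Set $\Psi=B$ outside the tube, and inside it put
\begin{equation}\label{eq:Psi}
 \Psi=B+\omega_{\rm out}\Big[\phi\,(b-B)-\sum_{j=1}^{J+1}D_j\Omega_j\Big].
\end{equation}
Finally, let $\Phi(x)=\Psi(x)+\kappa_1\sqrt{1+\|x'\|^2}$, for a small constant $\kappa_1>0$.

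\begin{lemma}\label{lem:gradient}
There are constants $\kappa_1,\kappa>0$ such that, for large $K$, the gradient of $\Phi$ is $\mcO(1)$-Lipschitz, and every point with $\|\nabla\Phi\|\le\kappa$ lies in the tube and satisfies $t\ge2K$ and $\|y-\gamma(2K)\|\le r_1$.
\end{lemma}
\begin{proof}
We have $D_j=\mcO(r_j^2)$ and $D_j'=\mcO(r_j)$, and $D_j'$ is $\mcO(1)$-Lipschitz. The difference $b-B$ vanishes for $t\le w$ and equals $-\Lambda\langle e_d,Ey\rangle$ afterwards. By Lemma~\ref{lem:geometry}(iv) and \eqref{eq:Lambda}, the gradient of $\Psi-B$ in the coordinates $(t,y)$ has size $\mcO(w)$ and is $\mcO(1)$-Lipschitz. Also, $\Psi-B$ vanishes near the boundary of the tube. Changing coordinates proves the first claim. For the second we distinguish five cases.

\medskip\noindent\textbf{Case 1: outside the tube, or $t\le w/2$.}
Here $\Psi$ is locally nondecreasing in $\|x'\|$, so $\|\nabla\Phi\|\ge\kappa_1/2$ if $\|x'\|\ge1$. Suppose $\|x'\|\le1$. Outside the tube, $|x_d|\ge w$ and $|\partial_d\Phi|\ge1$. Inside it, $1-V_1\le2/r_1^2$, so $\partial_t\Phi\le b'-(b'+1)V_1\le-1/2$.

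\medskip
In the remaining cases $t\ge w/2$. It suffices to show that $\|\nabla_{(t,y)}\Psi\|>\kappa_2$ outside the exceptional set, for a small constant $\kappa_2$. We can then take $\kappa_1=\kappa_2/3$ and $\kappa=\kappa_2/7$. By \eqref{eq:frame}, $\partial_tB\ge b'/2\ge1/2$. Hence
\begin{equation}\label{eq:background}
 \partial_t\big[B+\omega_{\rm out}\phi\,(b-B)\big]\ge\tfrac12-\mcO(\Lambda w/K)\ge\tfrac13 .
\end{equation}
This settles all points with $\Omega_1=0$. So let $t\le2K$ and $\Omega_1>0$, and suppose that $\|\nabla_{(t,y)}\Psi\|\le\kappa_2$.

Put $z=y-\gamma(t)$ and $\mcD=\partial_t+\gamma'\cdot\nabla_y$. Then $\mcD V_l=0$ for all $l$, and $|\mcD\Psi|=\mcO(\kappa_2)$. The \emph{radial slope} of a function is its derivative in the direction $z/\|z\|$. The radial slope of $-D_lV_l$ is at least $2\|z\|\sqrt{V_l}$. If this slope is at most $1$ and $\|z\|>1$, then $V_l<1/4$, and so $\|z\|^2>r_l^2/2$. Consequently, a radial slope of at most $1$ implies
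\begin{equation}\label{eq:dichotomy}
 \text{either}\quad \|z\|\le1 \text{ and } V_l\ge1-2r_l^{-2},\qquad\text{or}\quad \|z\|>1 \text{ and } V_l\le r_l^{-2}.
\end{equation}
Let $j$ be the level of the deepest block containing $t$.

\medskip\noindent\textbf{Case 2: $j=0$.}
Here $\Omega_l=V_l$ for all $l$. The radial slopes are all nonnegative, so \eqref{eq:dichotomy} holds for $l=1$. Since $1\le b'\le\Lambda\ll r_1$, the quantity $\mcD\Psi=b'-(b'+1)V_1$ has absolute value at least $1-o(1)$. This is a contradiction.

\medskip
Now let $j\ge1$. For $l<j$, the term $D_l\Omega_l$ does not depend on time. If $\Omega_j=0$, we contradict \eqref{eq:background}. Otherwise, Lemma~\ref{lem:geometry}(ii) shows that locally
\[
 \Psi=\text{constant}+t-D_j\Omega_j-\sum_{l>j}D_lV_l,\qquad D_j'=2-\ell_j',\quad D_{j+1}'=\ell_j',
\]
and $D_l$ is constant for $l>j+1$.

\medskip\noindent\textbf{Case 3: phases 1 and 7.}
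Here $\Omega_j=V_j$, and \eqref{eq:dichotomy} holds for $l=j$ and $l=j+1$. So $\mcD\Psi=1-(2-\ell_j')V_j-\ell_j'V_{j+1}=\pm1+o(1)$, a contradiction.

\medskip
In phases 2--6 the depth $D_j$ is constant, and
\begin{equation}\label{eq:D}
 \mcD\Psi=1-2V_{j+1}-D_j\,\mcD\Omega_j .
\end{equation}
On the support of $V_{j+1}$, the radial slope of $-D_j\Omega_j$ is nonnegative, except possibly in phase~5. There it is at least $-D_j(1-V_j)\|\nabla_yR\|\ge-\mcO(\|z\|^2/r_j)\ge-\|z\|/2$, because $\|z\|\le r_{j+1}\ll r_j$. If $\|z\|>1$ and $V_{j+1}>1/4$, the radial slope of $\Psi$ would thus exceed $1/2$. We conclude that $\|z\|\le1$ or $V_{j+1}\le1/4$. In either event $|1-2V_{j+1}|\ge1/2$.

\medskip\noindent\textbf{Case 4: phases 2, 3, 4 and 6.}
In phases 2--4 we have $\langle\nabla_yR,\nabla_yV_l\rangle\ge0$ for $l>j$. Indeed, in phase~2 the corresponding coordinates have the same sign, and in phases 3--4 we use Lemma~\ref{lem:geometry}(ii). Therefore $D_j\|\nabla_yR\|\le\kappa_2$. The formula for $R$ gives $|\mcD R|=\mcO(\|\nabla_yR\|)$. Hence \eqref{eq:D} yields $|\mcD\Psi|\ge1/2-\mcO(\kappa_2)$.

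In phase~6, $\partial_t\Psi\ge1$ where $R>0$, and $\mcD\Psi=1-2V_{j+1}$ elsewhere. Each conclusion is a contradiction.

\medskip\noindent\textbf{Case 5: phase 5.}
Here $\gamma'=ve_1$ with $v\ge0$, and $\mcD\Omega_j=(1-V_j)\,v\,\partial_{y_1}R$. If $\|z\|\le1$, then $D_j\mcD\Omega_j=\mcO(1/r_j)$, so $\mcD\Psi=-1+o(1)$. Otherwise $V_{j+1}\le1/4$. If $z_1\ge0$, then $y_1\ge c_1-r_j$, so $\partial_{y_1}R\le0$ and $\mcD\Psi\ge1/2$. If $z_1\le0$, then $\partial_tV_l\le0$ for all $l\ge j$, and $\partial_t\Psi\ge1/2$. Again each conclusion is a contradiction.
\end{proof}

\begin{lemma}\label{lem:chain}
If $d\ge d_q$ and $\delta>0$ is small, then for all large $N$ there is a chain of length $L\ge N^{2d/(d+4a+4)-\delta}$.
\end{lemma}
\begin{proof}
Choose $K$ so that $N$ is a large constant multiple of $K/\Lambda$. Then the tube lies in the open ball of radius $N$, and $K$ is of order $N^{2d/(d+4a+4)}$. Fix $J$ so that $T_J\le N^{\delta/4}$. Condition (C1) follows from Lemma~\ref{lem:gradient} and the explicit form of $\Phi$ outside the tube.

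Number the leaves $1,\dots,L$ in time order. Then $L$ is of order $K/T_J$, and a block of level $l$ contains at most $T_l$ leaves. For a block $\bb$, let its leaves be numbered $i^-(\bb)+1,\dots,i^+(\bb)$. Let $\mcK_i$ be generated by the draws of all blocks with $i^+(\bb)\le i$. The center of $\bb$ is $\mcK_{i^-(\bb)}$-measurable, and the path during $\bb$ is $\mcK_{i^+(\bb)}$-measurable. The final position $\gamma(2K)$ is uniform on $[-T_1,T_1]^{d-1}$ and independent of $\mcK_{L-1}$. Since $r_1\ll T_1$, Lemma~\ref{lem:gradient} gives (C3).

Fix $j\le J+1$ and a point $(t,y)$. Let $\bb$ be the deepest block of level at most $j$ containing $t$. We split $\Omega_j$ into an \emph{entry part} and an \emph{exit part}.
\begin{itemize}
\item If $\bb$ has level $j$, the exit part is $(1-R)V_j$ in phase~5, $V_j$ in phases 6--7, and zero earlier.
\item If $\bb$ has level below $j$, the exit part is zero in phases 1--2 and $V_j$ afterwards.
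\end{itemize}
The entry part is the remainder. It depends on the draws only through the center of $\bb$. Multiply both parts by $-\omega_{\rm out}D_j$, and assign them to $\psi_{j,i^-(\bb)}$ and $\psi_{j,i^+(\bb)}$, respectively. The other $\psi_{j,i}$ vanish at this point, and all of them vanish outside the tube. The remaining terms of $\Phi$ are deterministic and form $\Phi_0$.

We can take $A_j$ to be a constant multiple of $T_{j-1}$, which is at most $N^{2-4\delta/a}$ for small $\delta$. Consider a part with assigned index $i'>i$. Since $T_J^a\le N^{\delta/2}$, condition (C2) follows once we show that
\begin{equation}\label{eq:excess}
 (i'-i)\ \PP(\text{the part is nonzero at }(t,y)\mid\mcK_i)=\mcO\big(T_J^a\,T_{j-1}^{-a}\big).
\end{equation}

\noindent\textbf{Case $i<i^-(\bb)$.}
Among $\bb$ and its ancestors, let $\bb'$ be the largest block with $i^-(\bb')>i$, and let $l\in\{1,\dots,j\}$ be its level. Its parent has $i^-\le i$, so $i'-i\le T_{l-1}$ and $\bb'$ is not a first child. Given $\mcK_i$ and all other draws, the center $c$ and target $c^+$ of $\bb'$ are independent and uniform on a cube of side $2T_l$.

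The part is supported within the support of $\Omega_l(t,\cdot)$. This support is a fixed set translated by $c$ in phases 1--6, and by $(1-\vartheta)c+\vartheta c^+$ in phase~7. The translation has density $\mcO(T_l^{1-d})$. By Lemma~\ref{lem:geometry}(iii) and \eqref{eq:scales}, the probability is $\mcO(T_{l-1}^{-1-a})$. Since $T_{l-1}\ge T_{j-1}$, this gives \eqref{eq:excess}.

\medskip\noindent\textbf{Case $i^-(\bb)\le i<i^+(\bb)$.}
Only the exit part is concerned. Let $l$ be the level of $\bb$, so $i'-i\le T_l$. The center of $\bb$ is known, whereas its variables $\xi,\tau,\xi^+$ are independent of $\mcK_i$.

Suppose first that $l=j$. By Lemma~\ref{lem:geometry}(i), the exit part vanishes unless $\zeta_j>r_j$, and there $\zeta_j'=1$. On this event, the variables $\tau,\xi_2,\dots,\xi_{d-1}$ give $\gamma(t)$ a density $\mcO(T_j^{-1}w_j^{2-d})$. In phase~7 with $\vartheta\ge1/2$, the variable $\xi^+$ gives this bound instead. The probability is therefore
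\[
 \mcO\big(r_j^{d-1}T_j^{-1}w_j^{2-d}\big)=\mcO\big(T_j^{-1}T_{j-1}^{-a}\big).
\]

Suppose next that $l<j$ and $l<J$. The exit part is supported within distance $r_{l+1}$ of $\gamma(t)$. By \eqref{eq:scales}, $\prod_m\rho_m\ge T_{l+1}^{d-1}$ in phases 3--6. Hence $\xi$, or $\xi^+$ late in phase~7, gives $\gamma(t)$ a density $\mcO(T_{l+1}^{1-d})$. The same holds for the root, where $\gamma(t)=T_1\xi$. By \eqref{eq:scales} again, the probability is $\mcO(T_l^{-1-a})$, and $T_l\ge T_{j-1}$.

Finally, if $l=J$ and $j=J+1$, then $i'-i=1=T_J^aT_{j-1}^{-a}$. This proves \eqref{eq:excess} in all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\mathcal C_{d,q}$, the proof of Theorem~\ref{thm:conv} is uniform. One can take $M^*=4$, $\kappa_0=1/2$ and the unit ball around a minimizer, and $\sigma$ is bounded in terms of $q$. So there is $k_1$, depending only on $d,q,\delta$, such that each iteration $k\ge k_1$ satisfies \eqref{eq:conv} with probability at least $2/3$. The cost bound in the proof of Theorem~\ref{thm:main} is deterministic. It gives $\mathfrak W(\epsilon)=\mcO(\epsilon^{-\chi-\delta})$ for every $\delta>0$.

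For $d\ge d_q$, Lemmas~\ref{lem:transfer} and~\ref{lem:chain} give $\mathfrak W(\kappa'/N)\ge N^{\chi-6\delta}$ for every small $\delta$ and all large $N$.

It remains to construct a chain of length one in every dimension. Let $\phi_0$ be smooth and compactly supported, with $\phi_0=1$ on $\{\|x\|\le10\}$ and $\|\nabla\phi_0\|\le1/20$. For $\xi$ uniform on $\{1,\dots,10\}$, put
\[
 \Phi(x)=\tfrac12\|x-\xi\phi_0(x)e_1\|^2,\qquad \Phi_0(x)=\tfrac12\|x\|^2,\qquad \psi_{1,1}=\Phi-\Phi_0,\qquad \psi_{1,0}=0 .
\]
The Jacobian of $x\mapsto x-\xi\phi_0(x)e_1$ is within $1/2$ of the identity, so $\|\nabla\Phi(x)\|\ge\|x-\xi e_1\|/4$. Thus (C3) holds with $\kappa=1/10$. Conditions (C1) and (C2) hold for large $N$ with a constant $A_1$. Lemma~\ref{lem:transfer} gives $\mathfrak W(\epsilon)\ge\epsilon^{-2a+o(1)}$, which matches the upper bound when $d\le4a$.
\end{proof}

\section{Implementation}\label{sec:impl}
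The method needs only $d$, $q$, $\delta$ and the sampling map. The index $k$ takes the place of the unknown smoothness and variance constants, and the loop over $M$ finds a suitable box. Iterations are independent of each other. They can therefore be interleaved with SASTRO-DF, giving half of the oracle calls to each method, so that the combination keeps both guarantees.

Our constants grow at least exponentially in $d$ and in $1/\delta$. The results concern exponents, and we make no claim about performance at moderate accuracy.

\section{Conclusions}\label{sec:concl}
The exponent $(6q+4)/(q+2)$ of stratified trust-region optimization can be lowered in every fixed dimension once the objective attains its minimum. For a bounded set of minimizers, graded strata and a search over several accuracies give the exponent $\chi(d,q)$. This is the minimax exponent for $d\le8q/(q+2)$ and for $d\ge d_q$, and in particular for all $q$ when $d\ge20$.

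The dimensions $8q/(q+2)<d<d_q$ remain open. For exact oracles, \citet{ou} found irrational exponents in dimensions three to five, which suggests that $\chi$ may not be optimal in this range. It would also be useful to determine the minimax exponent under the mixed Lipschitz condition that makes CRN effective.

\end{document}
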